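\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Minimax testing of an arbitrary discrete distribution
subject to random left-truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete left-truncated data are often used to check whether the truncation
variable has a specified distribution $G_0$ on $m$ possible ages, the lifetime
distribution being unknown and unrestricted. For every $G_0$ that charges the
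first age, the smallest departure that can be detected from $n$ observations is
determined up to an absolute constant. Departures are measured by the total
variation distance of the observed law from the null model. The answer is an
explicit function of the reverse hazard rates of $G_0$, and it is attained by a
test built from the risk sets. At a small distance $\eps$, the hardest null
needs of order $m^{1/2}\eps^{-2}+m^{2/3}\eps^{-4/3}$ observations. Thus, in
contrast with complete data, the uniform null is not the hardest. The second
term, which matters only under very heavy truncation, disappears if the
ancillary distribution of the observed lifetimes is known. Finally, when a
fixed fraction of the observed lifetimes reach age $m$, the chi-square test of
stationarity of Lautier, Pozdnyakov and Yan is shown to keep its asymptotic
level if $n/m^{3/2}\to\infty$, and to reject a true null with probability
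tending to one if $n\to\infty$ and $n/m^{3/2}\to0$.

\medskip
\noindent\textbf{\textit{Keywords:}} ancillarity, goodness of fit, local
minimax rate, reverse hazard rate, sample complexity, stationarity
\end{abstract}

\section{Introduction}

A pool of securitized leases contains only contracts that were still active
when the pool was formed. An investor who asks whether originations followed a
given pattern must therefore work from a left-truncated sample, without knowing
the lifetime distribution that decided which contracts were lost.
\citet{lautier} study this situation in discrete time. They prove that the
estimated reverse hazard rates of the truncation variable are asymptotically
normal and independent, and they deduce a chi-square test of any specified
truncation distribution. Their limit theory holds the number of ages fixed. It
does not say how large a sample is needed when there are many ages, or how much
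better another test could be.

To make the question precise, let $X\sim F$ on $\{1,\dots,\omega\}$ and
$Y\sim G$ on $\{1,\dots,m\}$ be independent, where $2\le m\le\omega$ and
$\Pr(Y=1)>0$. We observe $n$ independent pairs from $H_*(F,G)$, the law of
$(X,Y)$ given $Y\le X$. The null hypothesis is $G=G_0$, with $F$ arbitrary. We
seek the least $n$ at which one can detect every observed law that is more than
$\eps$ from the null model in total variation.

For complete data the problem is well understood. The uniform null is the
hardest and needs of order $\sqrt m/\eps^2$ observations
\citep{paninski,goldreich}, while a general null is governed by a trimmed
$2/3$-quasinorm of its probabilities \citep{vv}. For left-truncated data there
are many goodness-of-fit tests, but we know of no corresponding lower bound
for a general null. Appendix~\ref{app:lit} reviews the literature and
identifies the ideas that we borrow.

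Our first main result gives matching upper and lower bounds for every $G_0$,
up to an absolute constant multiplying $\eps$. Divide the ages into blocks
over which $G_0$ halves, and let $a_j$ be the trimmed $2/3$-quasinorm of the
reverse hazard variances in block $j$. The required sample size is then
\[
 \frac1\eps+\frac{(\sum_j a_j^2)^{1/2}}{\eps^2}
 +\frac{(\sum_j a_j)^{2/3}}{\eps^{4/3}} .
\]
The order of the probabilities now matters. At a fixed small distance, the
null $g_0(y)\propto e^{-y}$ needs a bounded number of observations, the uniform
null needs of order $m^{1/2}$, and $g_0(y)\propto e^{y}$ needs of order
$m^{2/3}$. With complete data the first and last of these are the same problem.
Our second main result is that the third term disappears, and the first two
remain, if the distribution of the observed lifetimes is given to the tester.
This is so although that distribution factors out of the likelihood for $G$.
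We also show, when a fixed fraction of the observed lifetimes reach age $m$,
that $m^{3/2}$ is the threshold sample size for the validity of the chi-square
test of stationarity. At a fixed distance, $m^{1/2}$ suffices for our test.

Section~\ref{sec:test} defines the problem, the blocks and the test.
Section~\ref{sec:res} states the minimax results and outlines the main lower
bound. Section~\ref{sec:disc} discusses their limits. Complete proofs are in
Appendix~\ref{app:proofs}.

\section{Testing}\label{sec:test}

We first separate the observed law into a nuisance marginal and the reverse
hazard rates. We then define the quantities that measure the difficulty of a
null hypothesis, and we use them to construct a test. The letters $c$ and $C$
denote positive absolute constants that may change from line to line, and
$\asymp$ denotes equality up to such constants.

\subsection{Preliminaries}

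Write $f$ and $g$ for the mass functions, $\alpha=\Pr(Y\le X)$, and
$\beta_y=g(y)/G(y)$ for the reverse hazard rate. The minimum age $\Delta$ of
\citet{lautier} is only a shift, and we set it to zero. For $y\le\min(x,m)$,
the mass function of $H_*(F,G)$ is
\begin{equation}\label{eq:fact}
 \frac{f(x)g(y)}{\alpha}=p(x)K_\beta(x,y),\qquad
 K_\beta(x,y)=\frac{g(y)}{G(x)}=\beta_y\prod_{z=y+1}^{\min(x,m)}(1-\beta_z),
\end{equation}
where $p=fG/\alpha$ is the distribution of the observed lifetime. Every pair
$(p,\beta)$ with $\beta_1=1$ and $\beta_2,\dots,\beta_m\in[0,1)$ occurs, as one
sees by taking $f\propto p/G$. We may thus picture a subject who starts at age
$\min(X,m)$, moves downward, and stops at age $y$ with probability $\beta_y$.
The subject is \emph{at risk} at $y$ if $Y\le y\le X$.

Let $b_y$ be the reverse hazard rate of $G_0$, where $g_0(1)>0$, and put
\[
 v_y=b_y(1-b_y),\qquad \delta_y=\beta_y-b_y .
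\]
A distance between $G$ and $G_0$ alone cannot define the alternative, because
$F$ may hide the ages at which they differ. We use
\[
 d=\min_{F'}\TV\big(H_*(F,G),H_*(F',G_0)\big),\qquad
 \rho=\sum_x p(x)\,\TV\big(K_\beta(x,\cdot),K_b(x,\cdot)\big).
\]
For any marginal $p'$ we have
$\rho\le\TV(pK_\beta,p'K_b)+\TV(p',p)\le2\TV(pK_\beta,p'K_b)$. Hence
\begin{equation}\label{eq:drho}
 \rho/2\le d\le\rho .
\end{equation}
In particular, $d\ge\frac12\TV(G,G_0)\sum_{x\ge m}p(x)$.

Let $n^*(\eps)$ be the least $n\ge1$ for which some test, possibly randomized,
rejects with probability at most $1/3$ whenever $G=G_0$, and with probability
at least $2/3$ whenever $d>\eps$. Define $n^\circ(\eps)$ in the same way, but
allow the test to depend on the true $p$. Both are worst cases over $p$, and
$n^\circ\le n^*$.

\subsection{Blocks}

Put $G_0(0)=0$ and $t_1=m$. Until $t_{L+1}=0$ is reached, define
\[
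 t_{j+1}=\max\{y\ge0:G_0(y)\le G_0(t_j)/2\},\qquad
 B_j=\{t_{j+1}+1,\dots,t_j\}.
\]
The blocks $B_1,\dots,B_L$ partition the ages from oldest to youngest, and
\[
 L\le\min\{m,\;1+\log_2(1/g_0(1))\}.
\]
For $\eta>0$, list the ages of $B_j$ in increasing order of $v_y$, breaking
ties by age. \emph{Discard} the longest initial run whose values $v_y$ sum to
at most $\eta$, and call the remaining set $B_j(\eta)$ \emph{retained}. Define
\[
 s_j(\eta)=\sum_{y\in B_j(\eta)}v_y^{2/3},\quad a_j(\eta)=s_j(\eta)^{3/2},\quad
 A_1(\eta)=\sum_j a_j(\eta),\quad A_2(\eta)=\Big(\sum_j a_j(\eta)^2\Big)^{1/2},
\]
and
\[
 \Phi^\circ(\eta)=\frac1\eta+\frac{A_2(\eta)}{\eta^2},\qquad
 \Phi(\eta)=\Phi^\circ(\eta)+\Big(\frac{A_1(\eta)}{\eta^2}\Big)^{2/3}.
\]
Each $a_j$ is nonincreasing. Therefore, for $k\ge1$,
\begin{equation}\label{eq:scale}
 \Phi(k\eta)\le\Phi(\eta)/k,\qquad\Phi^\circ(k\eta)\le\Phi^\circ(\eta)/k .
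\end{equation}

A subject \emph{visits} $B_j$ if it is at risk at some age in $B_j$. Let
$\pi_j$ be the probability of this event under the null law $pK_b$.

\begin{lemma}[Block Properties]\label{lem:block}
For all $j$, $p$ and $\eta>0$:
\begin{enumerate}
\item[(i)] $\sum_{y\in B_j}b_y\le2$ and $\sum_k\pi_k\le3$.
\item[(ii)] $|B_j(2\eta)|\le a_j(\eta)^2/\eta^2$.
\item[(iii)] If $a_j(\eta)>0$, there are $x_y\in[0,v_y]$, $y\in B_j$, with
$\sum x_y=\eta$ and $\sum x_y^4/v_y^2\le\eta^4/a_j(\eta)^2$, where $0/0=0$.
\end{enumerate}
\end{lemma}

\subsection{Test Statistics}

Let $R_y=\sum_i\one_{Y_i\le y\le X_i}$ and $D_y=\sum_i\one_{Y_i=y}$, so that
$D_y/R_y$ is the usual estimator of $\beta_y$. Fix $\eps\in(0,1]$, and evaluate
the retained sets, $s_j$ and $A_2$ at $\eta=\eps/100$. For $y\in B_j(\eta)$ put
\begin{equation}\label{eq:u}
 u_y=v_y^{-2/3}\max\big\{s_j/A_2,\;(ns_j)^{-1/2}\big\}.
\end{equation}
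Let $w_y=\min(1,u_y/R_y)$, with $w_y=1$ if $R_y=0$, and define
\begin{gather*}
 U_y=(D_y-R_yb_y)^2-(1-2b_y)D_y-R_yb_y^2,\\
 T=\sum_{y\text{ retained}}w_yU_y,\qquad
 W=\sum_{y\text{ retained}}w_y^2R_y(R_y-1)v_y^2 .
\end{gather*}
Call a subject \emph{rare} if it is at risk at some discarded age $y$ and
either $b_y\le1/2$ and $Y=y$, or $b_y>1/2$ and $Y<y$. Let $Z$ be the number of
rare subjects. Given a threshold $\Gamma\ge1$, the test is
\begin{equation}\label{eq:test}
 \text{reject if}\quad T>\Gamma,\quad\text{or}\quad W>\Gamma,\quad\text{or}
 \quad Z\ge n\eps/8 .
\end{equation}

\begin{theorem}[Level and Power]\label{thm:test}
Let $\gamma\in(0,1)$ and $\Gamma=24/\gamma$. If $n\ge32/(\gamma\eps)$, the
test \eqref{eq:test} has level $\gamma$ for every $F$. There is a constant
$C_\gamma$, depending only on $\gamma$, such that if
$n\ge C_\gamma\Phi(\eps/200)$, its power is at least $1-\gamma$ whenever
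$d>\eps$.
\end{theorem}

\section{Minimax Results}\label{sec:res}

We now show that no test can improve on Theorem~\ref{thm:test} by more than a
constant factor in $\eps$, for any null. We then determine the effect of
knowing $p$, and we close by examining the chi-square test.

\subsection{Unknown Lifetime Distribution}

\begin{theorem}[Sample Complexity]\label{thm:main}
There is an absolute constant $C$ such that, for all $2\le m\le\omega$, all
$G_0$ with $g_0(1)>0$, and all $0<\eps\le1/10$,
\[
 \Phi(C\eps)\le n^*(\eps)\le\Phi(\eps/C).
\]
\end{theorem}

Consequently, the smallest distance detectable from $n$ observations is within
an absolute constant factor of $\min(1,\inf\{\eps:\Phi(\eps)\le n\})$.

\begin{proof}[Proof Outline]
The main task is to show that the term containing $A_1$ is necessary. Perturb
the reverse hazards by independent random signs. An age then carries
information only if two subjects are at risk there together. We spread $p$
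thinly over the blocks, so that such meetings are uncommon. We also add random
clusters of mass to $p$, and we leave the reverse hazards near each cluster
unperturbed. Most meetings now come from clusters and are uninformative, and
the tester cannot tell them from the others.

The blocks cannot be treated independently, because subjects move from one
block to the next. Two subjects who meet may also have started in different
blocks, and their starting ages are observed. Separating the blocks by empty
buffers would lose a logarithmic factor. Instead, each cluster is given an
exponential profile that decays more slowly than the chance of crossing
blocks. It can then account for a meeting between subjects from any two
starting blocks. We bound the relative entropy one age at a time, in reverse
time, through the posterior probability that no cluster is present.
\end{proof}

\begin{corollary}\label{cor:ex}
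There is an absolute $\eps_0>0$ such that the following hold for all
$2\le m\le\omega$ and $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] For every $G_0$,
$n^*(\eps)\le C\{m^{1/2}\eps^{-2}+(mL)^{1/3}\eps^{-4/3}\}$.
\item[(ii)] If $g_0(y)\propto e^{\kappa y}$ with $0\le\kappa\le1$, then
$n^*(\eps)\asymp m^{1/2}\eps^{-2}+\kappa^{1/3}m^{2/3}\eps^{-4/3}$.
\item[(iii)] If $g_0(y)\propto e^{-y}$, then $n^*(\eps)\asymp\eps^{-2}$.
\end{enumerate}
In particular,
$\sup_{G_0}n^*(\eps)\asymp m^{1/2}\eps^{-2}+m^{2/3}\eps^{-4/3}$.
\end{corollary}

\begin{remark}
If $\omega=m$, the map $(X,Y)\mapsto(m+1-Y,m+1-X)$ exchanges the roles of $F$
and $G$. Theorem~\ref{thm:main} therefore also covers testing a life table
$F_0$, among lifetime distributions with $f(m)>0$, when $G$ is arbitrary. One
takes $b_y$ to be the hazard rate of $F_0$ at age $m+1-y$. If that hazard is a
constant $\lambda\in(0,1)$ before age $m$, the blocks have bounded length, so
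$A_1$ and $A_2^2$ are of order $m$ for small $\eta$. Testing a truncated
geometric lifetime thus needs of order
$m^{1/2}\eps^{-2}+m^{2/3}\eps^{-4/3}$ observations, with the constants and the
range of $\eps$ depending on $\lambda$.
\end{remark}

\subsection{Known Marginal Distribution}

By \eqref{eq:fact}, knowing $p$ changes neither the likelihood for $\beta$ nor
its maximizer. It does change the testing problem.

\begin{theorem}[Sample Complexity with Known $p$]\label{thm:known}
Under the conditions of Theorem~\ref{thm:main},
\[
 \Phi^\circ(C\eps)\le n^\circ(\eps)\le\Phi^\circ(\eps/C).
\]
In particular, $n^\circ(\eps)\le C\sqrt m/\eps^2$ for every $G_0$.
\end{theorem}

For $g_0(y)\propto e^y$ and fixed small $\eps$, ignorance of $p$ thus
multiplies the required sample size by a factor of order $m^{1/6}$.

\subsection{The Chi-Square Test}

For the uniform null, $b_y=1/y$, the statistic of \citet{lautier} is
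\[
 \mathbb Q_U=\sum_{y=2}^m\frac{D_y\,(D_y/R_y-b_y)^2}{b_y^2(1-b_y)},
\]
where we take terms with $D_y=0$ to be zero. It is referred to the
$\chi^2_{m-1}$ distribution.

\begin{theorem}[Range of Validity of $\mathbb Q_U$]\label{thm:wald}
Let $G$ be uniform and let $m,n\to\infty$. Allow $F$ to vary, with
$\sum_{x\ge m}p(x)$ bounded away from zero.
\begin{enumerate}
\item[(i)] If $n/m^{3/2}\to\infty$, then $(\mathbb Q_U-m)/\sqrt{2m}$ converges
in law to $N(0,1)$.
\item[(ii)] If $n/m^{3/2}\to0$, then $(\mathbb Q_U-m)/\sqrt{2m}\to\infty$ in
probability.
\end{enumerate}
Hence the rejection probability of the chi-square test, upper-tailed or
two-sided, tends to the nominal level in case (i) and to one in case (ii).
\end{theorem}

\section{Discussion}\label{sec:disc}

For a fixed number of ages, the unknown lifetime distribution enters the
chi-square test only through variances that are easily estimated. When the
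number of ages is large, it has two costs. It may direct the observations to
any collection of blocks, which produces $A_2$. It may also conceal which
small risk sets are informative, which produces $A_1$.
Theorem~\ref{thm:test} shows that there is no further cost, apart from
constants.

The results have three limitations. First, the bounds agree up to a constant
multiplying $\eps$. This determines the detectable distance for every null,
but it determines the order of $n^*$ only when $\Phi$ is stable under such a
change, as in Corollary~\ref{cor:ex}(ii) and (iii). Second,
$A_1\le\sqrt L\,A_2$, so the third term of $\Phi$ exceeds the second only if
$L>A_2/\eps^2$. The rate $m^{2/3}$ therefore concerns very heavy truncation,
and it relies on the absence of a lower bound on $\alpha$. Third, the constants
have not been optimized, and the thresholds in \eqref{eq:test} are
conservative. We make no claim that the new test is preferable for a monthly
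table with a few dozen ages. A finer calibration and an extension to
right-censoring remain open.

\appendix
\section{Literature Review}\label{app:lit}

The random truncation model was analyzed by \citet{woodroofe}, and the
reverse-time martingale approach is due to \citet{keiding}. Tests of fit under
truncation include those of \citet{hyde}, \citet{guilbaud}, \citet{addona},
\citet{mandel} and \citet{hwang}. More recently, \citet{escanciano} construct
kernel tests for censored and truncated data and derive their limits under the
null and under local alternatives. The discrete model, the sampling scheme and
the testing problem considered here are those of \citet{lautier}. To our
knowledge, these works contain no minimax lower bounds for a growing support.

For complete data, random sign perturbations were used by \citet{paninski}.
The $2/3$-quasinorm, weights with exponent $-2/3$, and the separate treatment
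of a discarded tail come from \citet{vv}. Parts (ii) and (iii) of
Lemma~\ref{lem:block} are versions of their arguments. See also \citet{bw} and
\citet{chhor} for local minimax rates. These results, like ours, leave a
constant multiplying $\eps$. For complete data it has recently been removed;
see \citet{zhang} and the references there. All of this work concerns a simple
null hypothesis.

The exponent $2/3$ in the sample size is familiar from two-sample testing
\citep{batu,pvaliant,chan}. We take from that work the idea of hiding light
cells among heavy ones, and from \citet{chan} the division by an observed
count. The closest result is that of \citet{dk}. They show that testing whether
a distribution on $m$ points is constant on each of $k$ given intervals takes
of order $m^{1/2}\eps^{-2}+(mk)^{1/3}\eps^{-4/3}$ observations, which has the
form of Corollary~\ref{cor:ex}(i). Our combination of randomly placed heavy
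mass with an information bound follows their method. In their problem the
specified conditional laws are uniform and have disjoint supports. Here they
come from an arbitrary $G_0$ and have nested supports. The new elements are the
characterization for each null through $A_1$ and $A_2$, and the upper and lower
bound arguments for overlapping risk sets.

Finally, \citet{robins} show in other models that knowledge of an ancillary
distribution can matter in high dimensions. Normal limits for chi-square
statistics with many multinomial cells are classical \citep{morris}.

\section{Complete Proofs}\label{app:proofs}

Let $\mathcal F_y$ be generated by the $X_i$ and the $Y_i\one_{Y_i>y}$. These
$\sigma$-fields increase as $y$ decreases. By \eqref{eq:fact}, $R_y$ is
$\mathcal F_y$-measurable, and $D_y$ is $\mathrm{Bin}(R_y,\beta_y)$ given
$\mathcal F_y$. All martingales below run in decreasing $y$.

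\subsection{Proof of Lemma~\ref{lem:block}}

\begin{proof}
(i) On $B_j$ we have $G_0(y)>G_0(t_j)/2$, so $b_y\le2g_0(y)/G_0(t_j)$. Summing
gives the first claim. Under the null, a subject starting in $B_i$ visits
$B_{i+k}$, $k\ge1$, with probability at most
$G_0(t_{i+k})/G_0(t_{i+1})\le2^{1-k}$. It therefore visits at most three blocks
on average.

(ii) Suppose $B_j(2\eta)$ is nonempty, and let $z$ be its first member in the
list. The members of $B_j(\eta)$ up to and including $z$ have values
$v_y\le v_z$ whose sum exceeds $\eta$. Thus $s_j(\eta)\ge\eta v_z^{-1/3}$, and
so $1\le v_y^{2/3}s_j(\eta)^2/\eta^2$ for each $y\in B_j(2\eta)$. Sum over
these $y$.

(iii) As $\sum_{B_j}v_y>\eta$, we can choose $t>0$ such that the numbers
$x_y=\min(v_y,tv_y^{2/3})$ sum to $\eta$. The ages with $v_y\le t^3$ form an
initial run and have $x_y=v_y$, so they are discarded. Hence
$ts_j(\eta)\le\eta$, and
$\sum x_y^4/v_y^2\le t^3\sum x_y\le\eta^4/s_j(\eta)^3$.
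\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}\label{app:upper}

We allow general weights, which will also serve for Theorem~\ref{thm:known}.
Write $\E_0$ for expectation under $pK_b$.

\begin{lemma}\label{lem:gen}
Let $n\ge2$ and $\eta=\eps/100$. Use the test \eqref{eq:test} with any
nonrandom $u_y\in(0,\infty]$, and put
\[
 \Psi=\sum_j\sum_{y\in B_j(\eta)}\Big(1+\frac{1+n\pi_j}{u_y}\Big).
\]
Under the null, the test rejects with probability at most
$16/(n\eps)+3\E_0W/\Gamma$. If $\rho>\eps$, it accepts with probability at most
$C_\Gamma(1+\sqrt\Psi)/(n\eps)$, where $C_\Gamma$ depends only on $\Gamma$.
\end{lemma}

\begin{proof}
Sums over $y$ are over retained ages unless stated otherwise.

\emph{Step 1: conditional moments.} The variable $U_y$ is the sum of
$(\one_{Y_i=y}-b_y)(\one_{Y_k=y}-b_y)$ over ordered pairs $i\ne k$ at risk at
$y$. With $\tilde v_y=\beta_y(1-\beta_y)\le v_y+|\delta_y|$, this gives
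\begin{align*}
 \E[U_y\mid\mathcal F_y]&=R_y(R_y-1)\delta_y^2,\\
 \Var[U_y\mid\mathcal F_y]&=2R_y(R_y-1)\tilde v_y^2
 +4R_y(R_y-1)^2\delta_y^2\tilde v_y .
\end{align*}
Let $M=\sum w_yR_y(R_y-1)\delta_y^2$. Then $T-M$ is the terminal value of a
martingale with mean zero. Since $w_y\le1$, $w_y(R_y-1)v_y\le\sqrt W$ and
$w_y(R_y-1)|\delta_y|\le\sqrt M$, its predictable variation $V$ satisfies
\begin{equation}\label{eq:pv}
 V\le4W+4M(1+\sqrt W+\sqrt M).
\end{equation}

\emph{Step 2: the null.} Here $M=0$ and $\Var\,T=2\E_0W$. The first two
rejection events therefore have total probability at most $3\E_0W/\Gamma$.
Since $\min(b_y,1-b_y)\le2v_y$, a subject is rare with probability at most
$2\eta\sum\pi_j\le\eps/16$. Chebyshev's inequality bounds the probability of
the third event by $16/(n\eps)$.

\emph{Step 3: a coupling.} Now let $\rho>\eps$. If a subject is rare with
probability at least $\eps/4$, then $\Pr(Z<n\eps/8)\le16/(n\eps)$ and we are
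done. Assume otherwise.

Give each subject an independent uniform variable at each age. Starting from
the same $X$, use these variables to generate $Y$ with rates $\beta$ and $Y^0$
with rates $b$. Let $J_y=\one_{\max(Y,Y^0)\le y\le X}$ and $q_y=\E J_y$. Note
that $q_y\le\pi_j$ on $B_j$. Given $J_y=1$, the two runs separate at $y$ with
probability $|\delta_y|$, and they can separate only once. Consequently,
\begin{equation}\label{eq:once}
 \rho\le\sum_{y=1}^m q_y|\delta_y|,\qquad
 \E\Big[\sum_{z=1}^{y}J_z|\delta_z|\;\Big|\;J_y=1\Big]\le1 .
\end{equation}
If they separate at a discarded age, then $(X,Y)$ or $(X,Y^0)$ is rare. This
has probability at most $5\eps/16$. With $r_y=nq_y$, it follows that
\begin{equation}\label{eq:signal}
 \sum r_y|\delta_y|\ge n\eps/2 .
\end{equation}

Let $\tilde R_y\le R_y$ be the number of subjects with $J_y=1$, which is
$\mathrm{Bin}(n,q_y)$. The function $\varphi_y(R)=(R-1)_+\min(u_y,R)$ is
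nondecreasing, so
\[
 M=\sum\varphi_y(R_y)\delta_y^2\ \ge\
 \tilde M:=\sum\varphi_y(\tilde R_y)\delta_y^2 .
\]

\emph{Step 4: the mean of $\tilde M$.} If $r_y\le4$, the variable
$\tilde R_y(\tilde R_y-1)$ has mean at least $r_y^2/2$ and second moment at
most $34r_y^2$. Hence $\Pr(\tilde R_y\ge2)\ge cr_y^2$. If $r_y>4$, then
$\tilde R_y\ge\lfloor r_y\rfloor\ge r_y/2$ with probability at least $1/2$. In
either case,
\[
 \E\varphi_y(\tilde R_y)\ge c\min(u_yr_y,\,u_yr_y^2,\,r_y^2)
 \ge\frac{c\,r_y^2}{1+(1+r_y)/u_y}.
\]
By \eqref{eq:signal} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mean}
 \bar M:=\E\tilde M\ge cn^2\eps^2/\Psi .
\end{equation}

\emph{Step 5: concentration of $\tilde M$.} A superscript $(i)$ indicates that
subject $i$ has been deleted. Then $\tilde M-\tilde M^{(i)}=\sum_yJ_{iy}h_{iy}$,
where
\[
 h_{iy}=\big\{\varphi_y(\tilde R_y^{(i)}+1)-\varphi_y(\tilde R_y^{(i)})\big\}
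 \delta_y^2\le2\min(u_y,\tilde R_y^{(i)})\delta_y^2 .
\]
For $R\ge2$ we have $\min(u_y,R)^2\le R\min(u_y,R)\le2\varphi_y(R)$. Therefore
\[
 h_{iy}\le2|\delta_y|\big\{1+(2\tilde M^{(i)})^{1/2}\big\},\qquad
 \sum_i(\tilde M-\tilde M^{(i)})\le4\tilde M .
\]
Condition on all subjects but $i$, which fixes the $h_{iy}$, and write $\E_i$
for this expectation. By the second part of \eqref{eq:once},
\[
 \E_i(\tilde M-\tilde M^{(i)})^2
 \le2\E_i\sum_yJ_{iy}h_{iy}\sum_{z\le y}J_{iz}h_{iz}
 \le4\big\{1+(2\tilde M^{(i)})^{1/2}\big\}\E_i(\tilde M-\tilde M^{(i)}).
\]
The Efron--Stein inequality \citep[Theorem~3.1]{blm} states that
$\Var\,\tilde M\le\sum_i\E(\tilde M-\tilde M^{(i)})^2$. Hence
$\Var\,\tilde M\le16\E[\tilde M\{1+(2\tilde M)^{1/2}\}]$. For $\bar M\ge1$,
Jensen's inequality bounds the right side by
$39(\bar M^2+\Var\,\tilde M)\bar M^{-1/2}$. Thus, if $\bar M\ge78^2$, then
$\Var\,\tilde M\le78\bar M^{3/2}$ and
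\begin{equation}\label{eq:conc}
 \Pr(M<\bar M/2)\le C\bar M^{-1/2}.
\end{equation}

\emph{Step 6: conclusion.} Let $x\ge2\Gamma$. If the test accepts and
$x\le M<2x$, then $T-M\le-x/2$, and $V\le Cx^{3/2}$ by \eqref{eq:pv}. Stop the
martingale before its predictable variation exceeds $Cx^{3/2}$. Chebyshev's
inequality shows that this event has probability at most $Cx^{-1/2}$. Summing
over $x=2^k\bar M/2$, $k\ge0$, and using \eqref{eq:conc}, we find that the test
accepts with probability at most $C\bar M^{-1/2}$ when
$\bar M\ge\max(78^2,4\Gamma)$. For smaller $\bar M$, the bound
$C_\Gamma\bar M^{-1/2}$ is trivial. Now apply \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
If no age is retained, then $W=\Psi=0$ and Lemma~\ref{lem:gen} gives the
result. Otherwise the weights \eqref{eq:u} satisfy
\[
 \sum_{y\in B_j(\eta)}u_y^2v_y^2\le\frac{a_j^2}{A_2^2}+\frac1n,\qquad
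 \sum_{y\in B_j(\eta)}\frac1{u_y}=\min(A_2,\sqrt n\,a_j).
\]
We have $W\le\sum u_y^2v_y^2\one_{R_y\ge2}$, and under the null some subject
visits $B_j$ with probability at most $\min(1,n\pi_j)$. So
$\E_0W\le1+\sum\pi_j\le4$, which gives the level. By Lemma~\ref{lem:block},
\[
 \Psi\le\frac{A_2(\eta/2)^2}{(\eta/2)^2}+\sqrt n\,A_1(\eta)+3nA_2(\eta).
\]
If $n\ge k\Phi(\eta/2)$ with $k\ge1$, then $\Psi\le Cn^2\eps^2/k$ and
$n\eps\ge k$. Since $\rho\ge d$, the power bound follows on taking $k$ large.
\end{proof}

\subsection{Preliminaries for the Lower Bounds}\label{app:prelim}

From here through Section~\ref{app:main}, let $\eta=C_0\eps$ for a sufficiently
large absolute constant $C_0$, and evaluate $a_j$, $A_1$ and $A_2$ at $\eta$.
The constructions are needed only if $A_1>0$, which we assume.

\emph{Perturbations.} In each block with $a_j>0$, take $x_y$ from
Lemma~\ref{lem:block}(iii). Set $\delta_y^*=x_y/60$ and
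$\tau_y=(\delta_y^*)^2/v_y\le1$, so that
\begin{equation}\label{eq:tau}
 \sum_{y\in B_j}\tau_y^2\le\eta^4/a_j^2 .
\end{equation}
A block is \emph{perturbed} if $\beta_y=b_y+\sigma_y\delta_y^*$ on it, where the
$\sigma_y$ are independent fair signs. On all other blocks $\beta=b$. As
$|\delta_y|\le v_y/60$, any such $\beta$ is a valid reverse hazard vector.

Let $y\in B_k$ and $i\le k$, and let $E$ be either $\{y\}$ or $\{1,\dots,y\}$.
By \eqref{eq:fact}, Lemma~\ref{lem:block}(i), and the inequality
$|\log(1+x)|\le2|x|$ for $|x|\le1/2$,
\begin{equation}\label{eq:ratio}
 e^{-(k-i+1)/10}K_b(t_i,E)\le K_\beta(t_i,E)\le e^{(k-i+1)/10}K_b(t_i,E).
\end{equation}
Also, by the definition of the blocks,
\begin{equation}\label{eq:decay}
 K_b(t_i,\{1,\dots,t_k\})\le2^{-(k-i)}.
\end{equation}

Suppose $B_j$ is perturbed. Write $P(y)$ and $P_0(y)$ for the distribution
functions of $K_\beta(t_j,\cdot)$ and $K_b(t_j,\cdot)$. On $B_j$ we have
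$P(y)\ge e^{-1/10}/2\ge2/5$ and
\[
 |\delta_y|P(y)\le|K_\beta(t_j,y)-K_b(t_j,y)|+b_y|P(y)-P_0(y)| .
\]
The right side sums over $B_j$ to at most four times the total variation
distance. Hence, for all signs,
\begin{equation}\label{eq:sep}
 \TV\big(K_\beta(t_j,\cdot),K_b(t_j,\cdot)\big)\ge\eta/600 .
\end{equation}

\emph{An envelope.} Put $\bar a_j=\max_l a_le^{-|l-j|/40}>0$ and
$S=\{j:\bar a_j=a_j\}$. By the triangle inequality,
$\bar a_i\le e^{|i-j|/40}\bar a_j$, and any index attaining the maximum in
$\bar a_j$ belongs to $S$. As $\sum_{k\in\mathbb Z}e^{-|k|/40}\le81$,
\begin{equation}\label{eq:env}
 A_r^r\le\sum_j\bar a_j^r\le81\sum_{j\in S}a_j^r,\qquad r=1,2.
\end{equation}

\emph{Poisson tables.} Let $(\mu,\beta)$ be random, where
$\mu(1),\dots,\mu(L)>0$ and $|\mu|=\sum_i\mu(i)\ge100n$. Put
$p(t_i)=\mu(i)/|\mu|$. Let $\mathbb P_1$ be the law of a table whose entries
$N(i,y)$ are, given $(\mu,\beta)$, independent Poisson variables with means
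$\mu(i)K_\beta(t_i,y)$. Define $\mathbb P_0$ with the same law of $\mu$, but
with $b$ in place of $\beta$.

\begin{lemma}\label{lem:poi}
Suppose that $pK_\beta$ has $d>\eps$ with probability at least $0.98$. If a
test based on $n$ observations has both errors at most $1/3$, then
$\KL(\mathbb P_1\|\mathbb P_0)\ge0.18$. If $\mu$ is nonrandom, the test may
depend on $p$.
\end{lemma}

\begin{proof}
Given $(\mu,\beta)$ and the table total, the points of the table in random
order are an independent sample from $pK_\beta$. By Chebyshev's inequality
there are at least $n$ of them with probability at least $0.98$. Apply the test
to the first $n$, and accept if there are fewer. The rejection probability is
at most $1/3$ under $\mathbb P_0$ and at least $\frac23(0.98)^2>0.64$ under
$\mathbb P_1$. Thus $\TV(\mathbb P_1,\mathbb P_0)\ge0.3$, and Pinsker's
inequality completes the proof.
\end{proof}

We bound the relative entropy by the chain rule, revealing first the row
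totals and then the columns $y=m,\dots,1$. The row totals have the same law
under both measures. Under $\mathbb P_0$, and given the past, column $y$
consists of independent binomial variables. Their sizes are the numbers at risk
in the rows, which sum to $R_y$, and their success probability is $b_y$. Call
this law $Q_y$. Let $\bar Q_y$ be the equal mixture of the corresponding laws
with success probabilities $b_y\pm\delta_y^*$. Expanding the square of the
likelihood ratio gives
\[
 \chi^2(\bar Q_y\|Q_y)=\chi_y(R_y),\qquad
 \chi_y(R)=\tfrac12\{(1+\tau_y)^R+(1-\tau_y)^R\}-1 .
\]
Since $\chi_y(0)=\chi_y(1)=0$ and $1+\chi_y(R)\le\cosh(R\tau_y)$,
\begin{equation}\label{eq:klcell}
 \KL(\bar Q_y\|Q_y)\le\log\{1+\chi_y(R_y)\}\le R_y(R_y-1)\tau_y^2 .
\end{equation}
Further, if $R$ is Poisson with mean $r$, then
\begin{equation}\label{eq:cosh}
 \E\chi_y(R)=\cosh(r\tau_y)-1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:known}}

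\begin{proof}
\emph{Upper bound.} In this paragraph only, trim at $\eps/100$. Apply
Lemma~\ref{lem:gen} with
\[
 u_y=\frac{v_y^{-2/3}s_j}{A_2\min(1,n\pi_j)}
\]
for retained $y\in B_j$. Under the null, two subjects visit $B_j$ with
probability at most $\min(1,n\pi_j)^2$, and blocks with $\pi_j=0$ contribute
nothing to $W$. Hence $\E_0W\le1$. The terms of $\Psi$ containing $u_y$ sum to
at most $A_2\sum_j(1+n\pi_j)\min(1,n\pi_j)\le6nA_2$. As in
Section~\ref{app:upper}, it follows that $n\ge C\Phi^\circ(\eps/200)$ suffices.

\emph{The term $1/\eps$.} Take $p(2)=5\eps$ and $p(1)=1-5\eps$, and choose
$\beta_2\in[0,1)$ with $|\beta_2-b_2|=1/2$. Then $\rho=5\eps/2$, so $d>\eps$ by
\eqref{eq:drho}. The laws of the samples under $pK_\beta$ and $pK_b$ are within
$n\rho$ in total variation. Hence $n^\circ(\eps)\ge2/(15\eps)$.

\emph{The term $A_2/\eta^2$.} Let $n=n^\circ(\eps)$. Take
$\mu(j)=100n\bar a_j^2/\sum_l\bar a_l^2$, and perturb every block in $S$. By
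\eqref{eq:sep} and \eqref{eq:env}, $\rho\ge\eta/(600\cdot81)$, so $d>\eps$ for
large $C_0$. Given the signs, $R_y$ is Poisson for $y\in B_j$. By
\eqref{eq:ratio} and \eqref{eq:decay}, its mean is at most
\[
 \sum_{i\le j}\mu(j)e^{(j-i)/20}e^{(j-i+1)/10}2^{-(j-i)}\le C\mu(j).
\]
The sign $\sigma_y$ is independent of the past, so a column in a perturbed
block has conditional law $\bar Q_y$. By \eqref{eq:klcell}, \eqref{eq:tau} and
\eqref{eq:env},
\[
 \KL(\mathbb P_1\|\mathbb P_0)\le C\sum_{j\in S}\mu(j)^2\frac{\eta^4}{a_j^2}
 \le\frac{Cn^2\eta^4}{A_2^2}.
\]
Lemma~\ref{lem:poi} now gives
\begin{equation}\label{eq:l2}
 A_2\le C\,n^\circ(\eps)\,\eta^2 .
\end{equation}

By \eqref{eq:scale}, the constants multiplying $\Phi^\circ$ can be moved into
its argument. Finally, H\"older's inequality and Lemma~\ref{lem:block}(i) give
$a_j\le2|B_j|^{1/2}$ at every trimming level, so $A_2\le2\sqrt m$.
\end{proof}

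\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:test} and \eqref{eq:scale}. Let
$n=n^*(\eps)\ge n^\circ(\eps)$. By Theorem~\ref{thm:known} and
\eqref{eq:scale}, it remains to prove
\begin{equation}\label{eq:goal}
 A_1\le Cn^{3/2}\eta^2 .
\end{equation}

\emph{Step 1: reduction to sparsely visited blocks.} Put
$\theta_j=100n\bar a_j/\sum_l\bar a_l$. Fix an absolute $\theta_*\in(0,1)$ such
that $\{40\log(1/\theta)+1\}\sqrt\theta\le1/200$ for $0<\theta\le\theta_*$. Let
$S'=\{j\in S:\theta_j\le\theta_*\}$. By \eqref{eq:env},
$\sum_{S}\theta_j\ge n$.

Suppose that $\sum_{S\setminus S'}\theta_j\ge n/2$. Then
$\sum_{S\setminus S'}a_j\ge A_1/200$, while $|S\setminus S'|\le100n/\theta_*$.
The Cauchy--Schwarz inequality gives $A_1\le C\sqrt n\,A_2$, and
\eqref{eq:goal} follows from \eqref{eq:l2}. We may therefore assume that
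$\sum_{S'}\theta_j\ge n/2$.

\emph{Step 2: the prior.} For $l\in S'$ let $\xi_l$ be Bernoulli with mean
$\theta_l$, independently of each other and of the signs. Put $\xi_l=0$ for
$l\notin S'$. Define
\[
 \mu(i)=\theta_i+\sum_l\xi_le^{-|i-l|/10}.
\]
Then $|\mu|\ge100n$, and for every value of $\xi$,
\begin{equation}\label{eq:lip}
 \mu(i)\le e^{|i-k|/10}\mu(k).
\end{equation}
For $j\in S'$ put $\ell_j=10\log(1/\theta_j)$. Let $I_j$ indicate that
$\xi_l=0$ for all $l$ with $|l-j|\le\ell_j$. Perturb exactly those blocks
$j\in S'$ for which $I_j=1$.

Let $\mathcal W_j=\{k:|k-j|\le2\ell_j\}$. On this window,
$\theta_k\le\theta_je^{\ell_j/20}=\sqrt{\theta_j}$. Hence
\begin{equation}\label{eq:window}
 \sum_{k\in\mathcal W_j}\theta_k\le(4\ell_j+1)\sqrt{\theta_j}\le1/200 .
\end{equation}
Moreover, $\xi_j$ can affect $I_k$ only if $k\in\mathcal W_j$. Indeed, this
requires $|k-j|\le\ell_k\le\ell_j+|k-j|/4$.

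\emph{Step 3: separation.} Since $\sum_{k\in\mathbb Z}e^{-|k|/10}\le21$, we
have $\E|\mu|\le2200n$. By \eqref{eq:window}, $\Pr(I_j=0)\le1/200$. Two
applications of Markov's inequality show that, with probability at least
$0.98$,
\[
 |\mu|\le220000\,n\qquad\text{and}\qquad\sum_{j\in S'}\theta_jI_j\ge n/4 .
\]
On this event, \eqref{eq:sep} gives $\rho\ge c\eta$, where $c$ does not depend
on $C_0$. Thus $d>\eps$ for large $C_0$, and Lemma~\ref{lem:poi} applies.

\emph{Step 4: one term of the chain rule.} Only ages $y\in B_j$ with $j\in S'$
contribute. Fix such an age. The past before column $y$ is equivalent to the
counts in the following cells:
\begin{itemize}
\item the cells $(i,z)$ with $z>y$;
\item one remainder cell $(i,*)$ in each row, with count $\sum_{z\le y}N(i,z)$.
\end{itemize}
The counts in the cells $(i,*)$ with $i\le j$ sum to $R_y$. For $i>j$, the
remainder is the whole row.

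Let $\mathcal V$ be generated by the $\xi_l$ with $l\ne j$ and the $\sigma_z$
with $z\ne y$. Given $\mathcal V$ and $\xi_j=s$, the cell counts are
independent Poisson variables, and they are independent of $\sigma_y$. Denote
their joint mass function by $\Pi_s$, their means by $\lambda_s$, and the row
means by $\mu_s$. By \eqref{eq:ratio}, $\lambda_0$ and $\lambda_1$ vanish on
the same cells, which we omit.

Given the past and $\mathcal V$, column $y$ has law
$(1-\zeta)Q_y+\zeta\bar Q_y$, where $\zeta$ is the conditional probability that
$I_j=1$. Its $\chi^2$ divergence from $Q_y$ is $\zeta^2\chi_y(R_y)$. Relative
entropy is convex and is bounded by the $\chi^2$ divergence. Hence the term of
the chain rule at age $y$ is at most $\E[\zeta^2\chi_y(R_y)]$.

We have $\zeta=0$ outside the $\mathcal V$-measurable event
\[
 \mathcal E=\{\xi_l=0\text{ whenever }0<|l-j|\le\ell_j\}.
\]
On $\mathcal E$, Bayes' formula gives, with sums over all values of the counts,
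\[
 \E[\zeta^2\chi_y(R_y)\mid\mathcal V]
 =\sum\frac{(1-\theta_j)^2\Pi_0^2}{(1-\theta_j)\Pi_0+\theta_j\Pi_1}\chi_y(R_y)
 \le\frac1{\theta_j}\sum\frac{\Pi_0^2}{\Pi_1}\chi_y(R_y).
\]
Define
\[
 \Xi=\sum_{\text{cells}}\frac{(\lambda_0-\lambda_1)^2}{\lambda_1},\qquad
 r=\sum_{i\le j}\frac{\lambda_0(i,*)^2}{\lambda_1(i,*)} .
\]
The function $\Pi_0^2/\Pi_1$ equals $e^{\Xi}$ times the mass function of
independent Poisson variables with means $\lambda_0^2/\lambda_1$. By
\eqref{eq:cosh}, therefore,
\begin{equation}\label{eq:term}
 \E[\zeta^2\chi_y(R_y)]\le\theta_j^{-1}
 \E\big[\one_{\mathcal E}\,e^{\Xi}\{\cosh(r\tau_y)-1\}\big].
\end{equation}

\emph{Step 5: bounding $r$.} On $\mathcal E$ we have
$\mu_0(j)\le\theta_j+2\sum_{k>\ell_j}e^{-k/10}\le C\theta_j$. For $i\le j$,
\eqref{eq:lip} then gives $\mu_0(i)\le C\theta_je^{(j-i)/10}$, whereas
$\mu_1(i)\ge e^{-(j-i)/10}$. By \eqref{eq:ratio} and \eqref{eq:decay},
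\[
 r\le C\theta_j^2\sum_{k\ge0}e^{3k/10}\,e^{3(k+1)/10}\,2^{-k}\le C\theta_j^2,
\]
because $e^{6/10}<2$. Hence $\cosh(r\tau_y)-1\le C\theta_j^4\tau_y^2$ on
$\mathcal E$.

\emph{Step 6: bounding $\Xi$.} Consider first the cells $(i,*)$ with $i>j$, and
the cells $(i,z)$ with $z\in B_k$ and $k<j-2\ell_j$. By the last observation in
Step~2, their probabilities within their rows do not depend on $\xi_j$. Their
total contribution to $\Xi$ is thus at most
\[
 \sum_i\frac{\{\mu_1(i)-\mu_0(i)\}^2}{\mu_1(i)}\le\sum_ie^{-|i-j|/10}\le21 .
\]
Assign each other cell $(i,z)$ to the block containing $z$, and assign each
$(i,*)$ with $i\le j$ to block $j$. These blocks lie in $\mathcal W_j$. For a
cell of row $i$ assigned to block $k$, \eqref{eq:ratio} and $\mu_0\le\mu_1$
give
\[
 \frac{(\lambda_0-\lambda_1)^2}{\lambda_1}
 \le\frac{\lambda_0^2}{\lambda_1}+\lambda_1
 \le2\mu_1(i)\,e^{3(k-i+1)/10}K_b(t_i,\text{cell}).
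\]
By \eqref{eq:decay} and \eqref{eq:lip}, the cells assigned to block $k$
contribute at most $C\mu_1(k)$ in all. Therefore
\[
 \Xi\le21+C\sum_{k\in\mathcal W_j}\mu_1(k)
 \le C\Big(1+\sum_{l\in\mathcal W_j\setminus\{j\}}\xi_l\Big).
\]
The last step uses \eqref{eq:window} and the bound
$\sum_{l\notin\mathcal W_j}\sum_{k\in\mathcal W_j}e^{-|k-l|/10}\le C$, which
holds because $\mathcal W_j$ is an interval. By independence and
\eqref{eq:window},
\[
 \E e^{\Xi}\le e^{C}\exp\Big(e^{C}\sum_{l\in\mathcal W_j}\theta_l\Big),
\]
and this is bounded by an absolute constant.

\emph{Step 7: conclusion.} By Steps 5 and 6, the right side of \eqref{eq:term}
is at most $C\theta_j^3\tau_y^2$. Sum over $y$ using \eqref{eq:tau}, and note
that $\theta_j\le100na_j/A_1$ on $S$. Lemma~\ref{lem:poi} yields
\[
 0.18\le\KL(\mathbb P_1\|\mathbb P_0)
 \le C\sum_{j\in S'}\frac{\theta_j^3\eta^4}{a_j^2}
 \le\frac{Cn^3\eta^4}{A_1^3}\sum_ja_j=\frac{Cn^3\eta^4}{A_1^2}.
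\]
This is \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ex}}

\begin{proof}
(i) The bound $a_j\le2|B_j|^{1/2}$ gives $A_2\le2\sqrt m$ and
$A_1\le2\sqrt{mL}$.

(ii) Here $1/b_y=\sum_{k=0}^{y-1}e^{-\kappa k}$. For $y\ge2$ we thus have
$b_y\le3/4$ and $v_y\asymp\kappa+1/y$. As $g_0$ is nondecreasing,
$t_{j+1}\ge\lfloor t_j/2\rfloor$. So the last block is $\{1\}$, and within each
other block the $v_y$ are comparable. In such a block
$\prod(1-b_y)\le1/2$, whence $\sum b_y\ge1/2$ and $1/8\le\sum v_y\le2$. It
follows that $v_y\asymp1/|B_j|$ and, for $\eta\le1/16$,
\[
 a_j(\eta)\asymp|B_j|^{1/2}\asymp\sum_{y\in B_j}\sqrt{v_y}.
\]
Hence $A_2\asymp\sqrt m$ and $A_1\asymp m\sqrt\kappa+\sqrt m$. Substitute these
in Theorem~\ref{thm:main}.

(iii) Here $v_y\le e^{1-y}$, so $A_2\le A_1\le(\sum v_y^{2/3})^{3/2}\le C$. For
$\eta<v_2=e/(1+e)^2$, age $2$ is retained and $A_2\ge v_2$.

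The last assertion follows from (i) with $L\le m$ and (ii) with $\kappa=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wald}}

\begin{proof}
Put $\nu_y=R_y/y$. When $R_y>0$, the term of $\mathbb Q_U$ at age $y$ is
\[
 \mathbb Q_y=\frac{D_y(D_y-\nu_y)^2}{\nu_y^2(1-b_y)} .
\]
Given $\mathcal F_y$, the second and third central moments of $D_y$ are
$\nu_y(1-b_y)$ and $\nu_y(1-b_y)(1-2b_y)$. The fourth and sixth are at most
$C(\nu_y+\nu_y^2)$ and $C(\nu_y+\nu_y^3)$. As $b_y\le1/2$, we obtain
\begin{equation}\label{eq:wald}
 \E[\mathbb Q_y\mid\mathcal F_y]=1+\frac{y-2}{R_y},\qquad
 \Var[\mathbb Q_y\mid\mathcal F_y]\le C(1+\nu_y^{-3}).
\end{equation}

Let $R_y'\le R_y$ count the subjects with $X_i\ge m$ and $Y_i\le y$. Put
$\nu=(n/m)\sum_{x\ge m}p(x)$, which is of order $n/m$. The sequence $R'_y/y$ is
a martingale with mean $\nu$ and variance at most $\nu/y$. By Doob's
inequality, for any $1\le y_0\le m$,
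\begin{equation}\label{eq:doob}
 \Pr\Big(\min_{y_0\le y\le m}\nu_y<\nu/2\Big)\le\frac4{\nu y_0}.
\end{equation}
Define the martingale differences
$\mathbb Z_y=(\mathbb Q_y-\E[\mathbb Q_y\mid\mathcal F_y])\one_{\nu_y\ge\nu/2}$.

(i) Here $\nu\to\infty$. By \eqref{eq:doob} with $y_0=1$, all the indicators
equal one with probability tending to one. In that case
$\sum_y(y-2)/R_y\le2m/\nu=o(\sqrt m)$. Now $\mathbb Q_y$ is $D_y/\nu_y$ times
the square of a standardized binomial variable. Conditionally on
$\mathcal F_y$, and uniformly over $\nu_y\ge\nu/2$ and $b_y\le1/2$, the first
factor tends to one in every $L^k$, and the moments of the standardized
variable tend to those of $N(0,1)$. Hence
$m^{-1}\sum_y\E[\mathbb Z_y^2\mid\mathcal F_y]\to2$ in probability, and the
conditional fourth moments are uniformly bounded. The conditional variance and
Lindeberg conditions of the martingale central limit theorem
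\citep[Corollary~3.1]{hall} therefore hold, and
$\sum_y\mathbb Z_y/\sqrt{2m}$ converges in law to $N(0,1)$.

(ii) Take $y_0=\lceil m/\sqrt n\rceil$. Then $\nu y_0\to\infty$, $y_0=o(m)$ and
$y_0=o(m^2/n)$. By \eqref{eq:wald},
\[
 \sum_{y>y_0}\mathbb Z_y=O_P(\sqrt m+m^2n^{-3/2})=o_P(m^2/n).
\]
The terms $\mathbb Q_y$ are nonnegative and $R_y\le n$. By \eqref{eq:wald} and
\eqref{eq:doob}, with probability tending to one,
\[
 \mathbb Q_U\ge m-y_0+\sum_{y>y_0}\frac{y-2}{n}+\sum_{y>y_0}\mathbb Z_y
 =m+\Big(\frac12+o_P(1)\Big)\frac{m^2}{n}.
\]
Since $m^2/n$ is of larger order than $\sqrt m$, this proves (ii).

The claim about rejection probabilities follows because
$(\chi^2_{m-1}-m)/\sqrt{2m}$ also converges in law to $N(0,1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Addona and Wolfson(2006)]{addona}
V.~Addona and D.~B. Wolfson (2006). ``A formal test for the stationarity of the
incidence rate using data from a prevalent cohort study with follow-up.''
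\emph{Lifetime Data Analysis} \textbf{12}, 267--284.

\bibitem[Balakrishnan and Wasserman(2019)]{bw}
S.~Balakrishnan and L.~Wasserman (2019). ``Hypothesis testing for densities and
high-dimensional multinomials: Sharp local minimax rates.'' \emph{The Annals of
Statistics} \textbf{47}, 1893--1927.

\bibitem[Batu et~al.(2013)]{batu}
T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith and P.~White (2013). ``Testing
closeness of discrete distributions.'' \emph{Journal of the ACM} \textbf{60},
Article 4.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart (2013). \emph{Concentration
Inequalities}. Oxford University Press.

\bibitem[Chan et~al.(2014)]{chan}
S.-O. Chan, I.~Diakonikolas, G.~Valiant and P.~Valiant (2014). ``Optimal
algorithms for testing closeness of discrete distributions.''
\emph{Proceedings of SODA}, 1193--1203.

\bibitem[Chhor and Carpentier(2022)]{chhor}
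J.~Chhor and A.~Carpentier (2022). ``Sharp local minimax rates for
goodness-of-fit testing in multivariate binomial and Poisson families and in
multinomials.'' \emph{Mathematical Statistics and Learning} \textbf{5}, 1--54.

\bibitem[Diakonikolas and Kane(2016)]{dk}
I.~Diakonikolas and D.~M. Kane (2016). ``A new approach for testing properties
of discrete distributions.'' \emph{Proceedings of FOCS}; arXiv:1601.05557.

\bibitem[Escanciano and de~U\~na-\'Alvarez(2026)]{escanciano}
J.~C. Escanciano and J.~de~U\~na-\'Alvarez (2026). ``Goodness-of-fit tests for
censored and truncated data: Maximum mean discrepancy over regular
functionals.'' arXiv:2602.08108.

\bibitem[Goldreich(2016)]{goldreich}
O.~Goldreich (2016). ``The uniform distribution is complete with respect to
testing identity to a fixed distribution.'' \emph{Electronic Colloquium on
Computational Complexity}, TR16-015.

\bibitem[Guilbaud(1988)]{guilbaud}
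O.~Guilbaud (1988). ``Exact Kolmogorov-type tests for left-truncated and/or
right-censored data.'' \emph{Journal of the American Statistical Association}
\textbf{83}, 213--221.

\bibitem[Hall and Heyde(1980)]{hall}
P.~Hall and C.~C. Heyde (1980). \emph{Martingale Limit Theory and Its
Application}. Academic Press.

\bibitem[Hwang and Wang(2008)]{hwang}
Y.-T. Hwang and C.-C. Wang (2008). ``A goodness of fit test for left-truncated
and right-censored data.'' \emph{Statistics \& Probability Letters}
\textbf{78}, 2420--2425.

\bibitem[Hyde(1977)]{hyde}
J.~Hyde (1977). ``Testing survival under right censoring and left
truncation.'' \emph{Biometrika} \textbf{64}, 225--230.

\bibitem[Keiding and Gill(1990)]{keiding}
N.~Keiding and R.~D. Gill (1990). ``Random truncation models and Markov
processes.'' \emph{The Annals of Statistics} \textbf{18}, 582--602.

\bibitem[Lautier et~al.(2021)]{lautier}
J.~P. Lautier, V.~Pozdnyakov and J.~Yan (2021). ``Estimating a discrete
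distribution subject to random left-truncation with an application to
structured finance.'' arXiv:2108.04854; \emph{Econometrics and Statistics},
online 2023.

\bibitem[Mandel and Betensky(2007)]{mandel}
M.~Mandel and R.~A. Betensky (2007). ``Testing goodness of fit of a uniform
truncation model.'' \emph{Biometrics} \textbf{63}, 405--412.

\bibitem[Morris(1975)]{morris}
C.~Morris (1975). ``Central limit theorems for multinomial sums.'' \emph{The
Annals of Statistics} \textbf{3}, 165--188.

\bibitem[Paninski(2008)]{paninski}
L.~Paninski (2008). ``A coincidence-based test for uniformity given very
sparsely sampled discrete data.'' \emph{IEEE Transactions on Information
Theory} \textbf{54}, 4750--4755.

\bibitem[Robins and Ritov(1997)]{robins}
J.~M. Robins and Y.~Ritov (1997). ``Toward a curse of dimensionality
appropriate (CODA) asymptotic theory for semi-parametric models.''
\emph{Statistics in Medicine} \textbf{16}, 285--319.

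\bibitem[Valiant and Valiant(2017)]{vv}
G.~Valiant and P.~Valiant (2017). ``An automatic inequality prover and instance
optimal identity testing.'' \emph{SIAM Journal on Computing} \textbf{46},
429--455.

\bibitem[Valiant(2011)]{pvaliant}
P.~Valiant (2011). ``Testing symmetric properties of distributions.''
\emph{SIAM Journal on Computing} \textbf{40}, 1927--1968.

\bibitem[Woodroofe(1985)]{woodroofe}
M.~Woodroofe (1985). ``Estimating a distribution function with truncated
data.'' \emph{The Annals of Statistics} \textbf{13}, 163--177.

\bibitem[Zhang(2026)]{zhang}
X.~Zhang (2026). ``Tilt and hide: Instance-optimal identity testing at every
distance and confidence level.'' arXiv:2612.38951.

\end{thebibliography}
\end{document}
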